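# A short proof of the Fasano–Roma theorem on negative curvature directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Fasano and Roma showed that the planar Conjugate Gradient algorithm FLR, run for $n$ steps on a nonsingular indefinite matrix of order $n$ under their pivoting rule, yields a bounded negative curvature direction suitable for second order convergence. Their argument combines an explicit factorization of a tridiagonal matrix, estimates for the triangular factor and its inverse, and a lemma of Moré and Sorensen. We give a self-contained proof that needs only estimates on a single step of the algorithm. It shows that the curvature of the direction is at most $-\bar\epsilon/3$, where $\bar\epsilon$ is the lower bound on the pivot thresholds, and it bounds the length in terms of $n$, $\bar\epsilon$ and the norm of the matrix. In exact arithmetic and under the same pivoting rule, both estimates also hold for a truncated run, provided that its tridiagonal matrix has a negative eigenvalue.

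**Keywords** Planar conjugate gradient method · Negative curvature directions · Truncated Newton methods · Second order critical points

## 1 Introduction

This paper concerns the analysis of negative curvature directions obtained as a by-product of solving Newton's equation. A vector $d$ has negative curvature for a twice continuously differentiable function $f$ at $x$ when $d^T\nabla^2f(x)d<0$. Following McCormick [10] and Moré and Sorensen [11], linesearch methods use such vectors to reach points where the Hessian is positive semidefinite. For this purpose the directions must stay bounded, and their curvature may tend to zero only if the negative part of the spectrum does.

In [11] the direction comes from the Bunch–Parlett factorization [2], which is too expensive for large problems. Fasano and Roma [8] obtained one without storing a matrix, by means of the algorithm FLR [4], a variant of the planar Conjugate Gradient (CG) method of Hestenes [9]. Their main result, [8, Theorem 3.2], asserts that this direction has the required properties. Later constructions use the standard CG method [5], CG with the numeral grossone [3], or the SYMMBK method [6]. They concern other algorithms, and we know of no other proof of the theorem in [8].

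The proof in [8] starts by computing the factors of a tridiagonal matrix $T=LBL^T$ entry by entry. Two propositions, whose proofs are left to the report [7], then bound the determinant and norm of $L$ and the solution of a system with matrix $L^T$. Finally, Lemma 4.3 of [11] compares the curvature with the smallest eigenvalue through the condition number of $L$.

Here no estimate of $L$ is needed. If $P$ is the matrix of scaled search directions, then $B=P^TAP$ and the direction is $d=Pz$, where $z$ is a unit eigenvector for the smallest eigenvalue of $B$. The pivoting rule bounds each column of $P$, and hence $d$. The same rule keeps that eigenvalue away from zero: at a planar step, one test vector shows it.

Several ingredients are known. Lemma 2.1 restates the conjugacy properties of FLR [4, Theorem 2.1], and we reprove it by the usual CG induction. The link between triangular factors and conjugate directions is classical (see, e.g., [1, Sect. 3.2]). For FLR it is relation (2.8) of [8], and the formula $d=Pz$ for runs without planar steps is (3.12) there. We claim no novelty for such runs. Certifying curvature by a threshold is also the principle of capped CG [12], and choosing $2\times2$ pivots so that they are indefinite goes back to [2]. Our contribution is the treatment of the planar step in Proposition 3.1, with the observation that these local estimates prove the whole theorem.

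Section 2 describes the algorithm and the associated decomposition. Section 3 proves the theorem and discusses its hypotheses. Section 4 contains concluding remarks.

Throughout, arithmetic is exact, $\|\cdot\|$ is the 2-norm and $e_i$ is the $i$th coordinate vector. The matrix $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, and $\lambda^{\min}(A)$ is its smallest eigenvalue. We write $\lambda$ and $\Lambda=\|A\|$ for the smallest and largest *modulus* of its eigenvalues. Given $b\ne0$, we set $\mathcal K_i=\operatorname{span}\{b,\dots,A^{i-1}b\}$ and $\mathcal K_0=\{0\}$.

## 2 Conjugate directions and tridiagonal decompositions

### 2.1 The planar CG algorithm

Table 1 gives the FLR algorithm for $As=b$ in a form that treats both kinds of step together. The approximate solutions play no role and are omitted.

> **Table 1** The FLR algorithm
>
> Set $r_1=b$, $C_1=I$, and start at Step 1.
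>
> **Step $k$.** Compute $p_k=C_kr_k$ and $\sigma_k=p_k^TAp_k$. Set $w_k=p_k$.
>
> - If $|\sigma_k|\ge\epsilon_k\|p_k\|^2$ (*standard step*), set $m=k$.
> - Otherwise (*planar step*), set $m=k+1$ and $w_{k+1}=q_k=C_kAp_k$.
>
> Let $W=(w_k\ \cdots\ w_m)$ and $U=W(W^TAW)^{-1}$, and let $u$ be the last column of $U$. Set
> $$r_{m+1}=r_k-AUW^Tr_k,\qquad C_{m+1}=I-uw_m^TA.$$
> If $r_{m+1}=0$, stop. Otherwise go to Step $m+1$.

At a standard step $u=p_k/\sigma_k$. At a planar step $u=(\sigma_kq_k-\delta_kp_k)/\Delta_k$, where $\delta_k=p_k^TAq_k$ and $\Delta_k=\det(W^TAW)$. Substituting these expressions gives the recurrences in [8, Table 1].

We assume that, for some $\bar\epsilon>0$, the thresholds satisfy

$$
\begin{aligned}
&\epsilon_k>\bar\epsilon &&\text{at every step},\\
&3\epsilon_k\|p_k\|\le2\lambda\|r_k\|,\qquad 2\Lambda\epsilon_k\|q_k\|^2\le\lambda^4\|p_k\|^2 &&\text{at every planar step}.
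\end{aligned}
\tag{2.1}
$$

This is the standing assumption (2.6) of [8], with one of its three upper bounds dropped.

A planar step produces no residual with index $k+1$. The gap is filled by the dummy residual of [8, (2.7)], which can be written as

$$
r_{k+1}=\theta_k(Ap_k-\tau_kr_k),\qquad
\tau_k=\frac{\sigma_k}{\|r_k\|^2},\qquad
\theta_k=\frac{\operatorname{sgn}(\sigma_k)}{1+|\tau_k|}.
\tag{2.2}
$$

Here $\operatorname{sgn}(0)=1$, so that $0<|\theta_k|\le1$.

**Lemma 2.1** *At every Step $k$ the following hold.*

(i) *$r_k\in\mathcal K_k$ and $r_k\perp\mathcal K_{k-1}$.*

(ii) *If $x\perp\mathcal K_{k-1}$, then $C_kx-x\in\mathcal K_{k-1}$ and $AC_kx\perp\mathcal K_{k-1}$. If $x\perp\mathcal K_k$, then $C_kx=x$.*

*Proof* Both claims are clear for $k=1$. Assume them at Step $k$. Since $r_k\neq0$, (i) and (ii) with $x=r_k$ give $\mathcal K_k=\mathcal K_{k-1}+\operatorname{span}\{p_k\}$ and $Ap_k\perp\mathcal K_{k-1}$. At a planar step we may then take $x=Ap_k$, which gives $\mathcal K_{k+1}=\mathcal K_k+\operatorname{span}\{q_k\}$ and $Aq_k\perp\mathcal K_{k-1}$.

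In both cases the columns of $AU$ are orthogonal to $\mathcal K_{k-1}$, and $W^TAU=I$. Hence $r_{m+1}\in\mathcal K_{m+1}$ is orthogonal to $\mathcal K_{k-1}$ and to the columns of $W$. This is (i) at Step $m+1$.

The same facts give $Au\perp\mathcal K_{m-1}$ and $w_m^TAu=1$. If $x\perp\mathcal K_m$, then $Ax\perp\mathcal K_{m-1}$. Therefore $AC_{m+1}x=Ax-(w_m^TAx)Au$ is orthogonal to $\mathcal K_{m-1}$ and to $w_m$, that is, to $\mathcal K_m$. Finally, $C_{m+1}x-x=-(w_m^TAx)u$ lies in $\mathcal K_m$, and it vanishes if $x\perp\mathcal K_{m+1}$. □

By the lemma, $p_k-r_k$ and $q_k-Ap_k$ lie in $\mathcal K_{k-1}$, which is orthogonal to both $r_k$ and $Ap_k$. Thus

$$
\|r_k\|\le\|p_k\|,\qquad \sigma_k=r_k^TAp_k,\qquad \delta_k=\|Ap_k\|^2.
\tag{2.3}
$$

At a planar step it follows that $r_{k+1}\perp\mathcal K_k$ and $\|r_{k+1}\|^2=\theta_k^2(\delta_k-\sigma_k^2/\|r_k\|^2)$. The test in Table 1 and (2.1) give $|\sigma_k|/\|r_k\|\le\frac23\lambda\|p_k\|\le\frac23\sqrt{\delta_k}$, so that

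$$
0<\tfrac12\theta_k^2\delta_k\le\|r_{k+1}\|^2\le\theta_k^2\delta_k.
\tag{2.4}
$$

### 2.2 The decomposition generated by the algorithm

Suppose that the completed steps have produced $w_1,\dots,w_h$, with $h\le n$. We call this a *run of length $h$*, and set

$$
R=\left(\frac{r_1}{\|r_1\|}\ \cdots\ \frac{r_h}{\|r_h\|}\right),\qquad
P=\left(\frac{w_1}{\|r_1\|}\ \cdots\ \frac{w_h}{\|r_h\|}\right),\qquad
T=R^TAR.
$$

The residuals are expressed in terms of the directions by

$$
r_1=w_1,\qquad r_{m+1}=w_{m+1}+(w_m^TAr_{m+1})u,\qquad r_{k+1}=\theta_k(w_{k+1}-\tau_kw_k).
$$

The second relation is the definition of $p_{m+1}$. The third concerns a planar step, and follows by applying $C_k$ to (2.2), since $C_kr_{k+1}=r_{k+1}$ by Lemma 2.1. After scaling, these relations read $R=PL^T$, where $L$ is lower triangular with nonzero diagonal entries $1$ or $\theta_k$. Consequently

$$
R=PL^T,\qquad T=LBL^T,\qquad B=P^TAP.
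\tag{2.5}
$$

Since $Ap_k$ and $Aq_k$ are orthogonal to $\mathcal K_{k-1}$, the matrix $B$ is block diagonal, with one block for each step.

In the notation of [8], $T$ is the tridiagonal matrix $\bar T_h$ and $L$ is $\tilde L_h$: formulas (2.11)–(2.12) there list the scaled coefficients of the three relations above. As $L$ is nonsingular, $T$ and $L$ determine $B$. For $h=n$, the decomposition in (2.5) is therefore the decomposition (3.7) of [8], and $B$ is the matrix called $\Pi_n\bar D_n$ there.

## 3 Negative curvature directions

Let $A_j=\nabla^2f(x_j)$ be the Hessian at the $j$th iterate of a truncated Newton method. The property required of the directions $d^j$ in [8] is the following.

**Condition A** The sequence $\{d^j\}$ is bounded, and

$$
(d^j)^TA_jd^j<0,
\tag{3.1}
$$

$$
(d^j)^TA_jd^j\to0\quad\Longrightarrow\quad\min\{0,\lambda^{\min}(A_j)\}\to0.
\tag{3.2}
$$

The next proposition supplies the two estimates we need. It allows any number of planar steps, in any positions. Put

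$$
\rho=\Lambda/\bar\epsilon,\qquad M=\rho(1+\rho\Lambda).
$$

**Proposition 3.1** *Consider a run of the FLR algorithm satisfying (2.1), and let $\mu$ be the smallest eigenvalue of $B$. Then*

(i) *every column of $P$ has norm at most $M$;*

(ii) *if $\mu<0$, then $\mu\le-\bar\epsilon/3$.*

*Proof* At every step,

$$
1\le\|p_k\|/\|r_k\|\le\rho.
\tag{3.3}
$$

The lower bound is in (2.3). The upper bound follows from (2.1) at a planar step, and at a standard step from

$$
\bar\epsilon\|p_k\|^2\le|\sigma_k|=|r_k^TAp_k|\le\Lambda\|r_k\|\|p_k\|.
$$

If all steps are standard, this proves (i). In that case $B$ is diagonal with entries $\sigma_k/\|r_k\|^2$ of modulus at least $\bar\epsilon$, which proves (ii).

Now let Step $k$ be any planar step. Multiplying $b$ by a positive number scales all the $r_i$ and $w_i$ by that number, and changes neither $P$, nor the tests, nor (2.1). So we may assume $\|p_k\|=1$. We drop the index $k$ except on residuals. Then $\|r_k\|\le1$ and $\lambda^2\le\delta\le\Lambda^2$, and the test in Table 1 together with (2.1) gives

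$$
|\sigma|<\epsilon,\qquad \epsilon^2\le\frac{\delta}{2},\qquad \Lambda\|q\|^2\le\frac{\delta^2}{2\epsilon}.
\tag{3.4}
$$

By (2.3) and (3.3), $|\tau|\le\Lambda\|p\|/\|r_k\|\le\rho\Lambda$, so $1/|\theta|\le1+\rho\Lambda$. Hence (2.4) and (3.4) yield

$$
\frac{\|q\|^2}{\|r_{k+1}\|^2}\le\frac{\delta}{\Lambda\epsilon\theta^2}\le\frac{\rho}{\theta^2}\le M^2,
\tag{3.5}
$$

which completes the proof of (i).

For (ii), consider the vector

$$
v=p-\frac{\epsilon}{\delta}\,q=Pc,\qquad c=\|r_k\|e_k-\frac{\epsilon}{\delta}\|r_{k+1}\|e_{k+1}.
$$

By (2.4) and (3.4), we have $\|c\|^2\le1+\epsilon^2/\delta\le3/2$ and

$$
c^TBc=v^TAv=\sigma-2\epsilon+\frac{\epsilon^2}{\delta^2}\,q^TAq\le\epsilon-2\epsilon+\frac\epsilon2=-\frac\epsilon2.
$$

Therefore $\mu\le c^TBc/\|c\|^2\le-\epsilon/3<-\bar\epsilon/3$. □

We can now prove the main result. Theorem 3.2 of [8] is the case $h=n$.

**Theorem 3.2** *Let $A$ be symmetric and nonsingular. Consider a run of the FLR algorithm of length $h\le n$ that satisfies (2.1), and suppose that $T$ has a negative eigenvalue. Let $z$ be a unit eigenvector for the smallest eigenvalue of $B$, let $\bar y$ solve $L^Ty=z$, and set $d=R\bar y$. Then*

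$$
\|d\|\le\sqrt h\,M,\qquad d^TAd\le-\frac{\bar\epsilon}{3}\le\frac{\lambda^{\min}(A)}{3\rho}.
\tag{3.6}
$$

*In particular, directions $d^j$ obtained in this way from matrices $A_j$, with a common $\bar\epsilon$, satisfy (3.1) and (3.2). If $\{A_j\}$ is bounded, then so is $\{d^j\}$, and Condition A holds.*

*Proof* By (2.5), $d=PL^T\bar y=Pz$. Proposition 3.1(i) gives $\|d\|\le M\sum_i|z_i|\le\sqrt h\,M$. Moreover, $d^TAd=z^TBz=\mu$, and $\mu<0$ because $T=LBL^T$ is not positive semidefinite. Proposition 3.1(ii) gives $\mu\le-\bar\epsilon/3$. The last inequality in (3.6) is equivalent to $-\Lambda\le\lambda^{\min}(A)$.

For a sequence with a common $\bar\epsilon$, the curvatures are at most $-\bar\epsilon/3$. They are thus negative and cannot tend to zero, so (3.1) and (3.2) hold. Finally, $M$ is bounded when $\|A_j\|$ is. □

### 3.1 The role of the hypotheses

The bound on $\|d\|$ depends on $A$, as does the bound in [8, Proposition 3.1]. To make it uniform in $j$ we have stated explicitly that the Hessians are bounded, which holds whenever the iterates stay in a compact set. Neither this condition nor the uniformity of $\bar\epsilon$ can simply be omitted, here or in [8]. To see this, take

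$$
A=\begin{pmatrix}a&t\\t&0\end{pmatrix},\qquad 0<|a|\le t,\qquad b=e_1,\qquad \epsilon_1=\epsilon_2=2\bar\epsilon=|a|/2.
$$

The columns of $P$ are $e_1$ and $\pm(t/a,-1)^T$, and $B=\operatorname{diag}(a,-t^2/a)$. Both steps are standard, because $|\sigma_2|/\|p_2\|^2=|a|t^2/(a^2+t^2)\ge|a|/2$.

- If $a=1$ and $t\to\infty$, then $\bar\epsilon$ is fixed but $d=\pm(t,-1)^T$ is unbounded.
- If $t=1$ and $a\to0^-$, then $A$ is bounded and $d^TAd=a\to0$, while $\lambda^{\min}(A)\to-1$.

The hypotheses also restrict the matrix, since they force $\lambda^{\min}(A)<-\bar\epsilon$. Indeed, $A$ has a negative eigenvalue, and a planar step gives $\lambda>\bar\epsilon$ by (2.1) and (2.3). If there is no planar step, some $\sigma_k$ is at most $-\epsilon_k\|p_k\|^2$. This restriction is already present in the assumptions of [8]. If $\bar\epsilon$ is allowed to depend on $j$, then (3.6) still gives (3.2) as long as $\|A_j\|/\bar\epsilon_j$ is bounded.

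### 3.2 Two complements

Neither of the following observations is needed for Theorem 3.2.

First, the proof in [8] passes through an inequality involving $\kappa(L)=\|L\|\|L^{-1}\|$, numbered (3.11) there. The argument of [11] recovers it from (2.5). For $h=n$ the matrix $R$ is orthogonal, since each $r_i$ lies in $\mathcal K_i$ and is orthogonal to $\mathcal K_{i-1}$. So $\|P^{-1}\|=\|L\|$ and $\|d\|\le\|L^{-1}\|$. If $x$ is a unit eigenvector for $\lambda^{\min}(A)$, then, as $\mu<0$,

$$
\lambda^{\min}(A)=(P^{-1}x)^TB(P^{-1}x)\ge\mu\|L\|^2\ge\kappa(L)^2\,\frac{d^TAd}{\|d\|^2}.
$$

Second, for computation, [8, Sect. 3.2] rescales the columns of $L$ to make its diagonal entries equal to one. This multiplies each column $q_k/\|r_{k+1}\|$ of $P$ by $\theta_k$. By (3.3) and (3.5), every column then has norm at most $\rho$. In the proof of Proposition 3.1(ii), the entry $c_{k+1}$ is divided by $\theta_k$, and (2.4) still gives $\|c\|^2\le3/2$. Theorem 3.2 therefore holds for this variant, with $\rho$ in place of $M$. If $z$ is chosen within one block of $B$, as it is in [8], it has at most two nonzero entries, and we obtain bounds independent of the dimension:

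$$
\|d\|\le\sqrt2\,\|A\|/\bar\epsilon,\qquad d^TAd\le-\bar\epsilon/3.
$$

## 4 Conclusions

Once the Fasano–Roma direction is written in terms of the search directions, its length and its curvature are both controlled by the pivoting rule, one step at a time. This proves their theorem with explicit constants, without determinant or condition number estimates and without the lemma of Moré and Sorensen. Under the same rule, the proof covers every truncated run whose tridiagonal matrix has a negative eigenvalue. It does not guarantee that a truncated run will find such an eigenvalue, and it does not address rounding errors.
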